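\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\probe}{\mathsf{probe}}
\newcommand{\mult}{\mathsf{mult}}
\newcommand{\av}[1]{[\![#1]\!]}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{Online Covariance Estimation in Nonsmooth Stochastic Approximation at the Dimension-Free Parametric Rate}
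\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged stochastic approximation (SA) for nonsmooth variational inclusions is asymptotically normal. Jiang et al.\ (2025) estimated its limiting covariance online with spectral error $O(\sqrt d\,n^{-1/8+\varepsilon})$ from $n$ samples in dimension $d$. It is now known that, for the usual stepsizes, no estimator that sees only the iterates can reach the rate $n^{-1/4}$. We show that two extra evaluations of the update map per sample are enough to reach $O(n^{-1/2})$, in Frobenius norm and with no factor depending on $d$. The estimator is online and needs only four moments of the noise. It uses no Jacobians and no knowledge of the active manifold or of the problem constants. We also treat geometrically mixing noise, including uniformly ergodic Markovian data, a case left open by Jiang et al. There we prove asymptotic normality and obtain the rate $O(\sqrt{\log n/n})$. Both rates are minimax optimal, even among offline estimators that know the mean problem and observe the noise.
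\end{abstract}

\section{Introduction}

Averaging the iterates of stochastic gradient descent (SGD) produces an asymptotically normal estimator \cite{PJ}. Davis, Drusvyatskiy and Jiang \cite{DDJ} showed that this remains true under constraints and nonsmooth penalties, provided the problem is smooth along a manifold through the solution; Berry--Esseen bounds appear in \cite{CYZ}. Confidence sets built on these results require the limiting covariance. This paper determines the best rate in the sample size at which an online first-order method can estimate it.

A model problem, which covers stochastic nonlinear programs and constrained games, is
\[
0\in F(x):=\E[A(x,Z)]+N_{\cX}(x).
\]
Here $Z$ is a data point and $N_\cX$ is the normal cone to a closed set $\cX\subset\R^d$. Projected, proximal and subgradient methods for inclusions of this kind all have the form
\begin{equation}\label{eq:sa}
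x_{k+1}=x_k-\eta_{k+1}G_{\eta_{k+1}}\big(x_k,\nu_{k+1}(x_k)\big),\qquad \eta_k=\eta k^{-\alpha},\quad \alpha\in(\tfrac12,1),
\end{equation}
where $G$ is an update map and $\nu_k(x)=A(x,Z_k)-\E[A(x,Z)]$ is the noise in the $k$th sample. The average $\bar x_n$ of the first $n$ iterates fluctuates about a solution $x^\star$ according to
\[
\sqrt n(\bar x_n-x^\star)\xrightarrow{D}N(0,\Sigma),\qquad \Sigma=J\Gamma J^\top .
\]
The matrix $\Gamma$ is a noise covariance. The matrix $J$ is the derivative at $v=0$ of the solution of the tilted inclusion $v\in F(x)$. It depends on the tangent space and the curvature of an unknown manifold, on which the iterates need not lie.

Jiang, Roy, Balasubramanian, Davis, Drusvyatskiy and Na \cite{J} proved that the online batch-means estimator of \cite{ZCW} is consistent in this setting. The leading term of their bound is $\sqrt d\,n^{-(1-\alpha)/4}$, which is $\sqrt d\,n^{-1/8+\varepsilon}$ for $\alpha$ near $1/2$. The same exponent is known for smooth problems with Markovian data \cite{RB} and for Riemannian SGD \cite{GJN}. For smooth problems, Wei et al.\ \cite{Wei} improved the rate to $n^{-(1-\alpha)/2}\sqrt{\log n}$. Little more can be extracted from the iterates: Ni and Huo \cite{NH} proved a lower bound of order $n^{-(1-\alpha)/2}$ for all estimators based on one trajectory, and it holds already for scalar quadratics \cite{BNS}. The plug-in estimator of \cite{CLTZ} has the faster rate $n^{-\alpha/2}$, but it requires a smooth problem and stochastic Hessians.

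\paragraph{Main Contribution.}
We pass the trajectory barrier by using each sample in at most two further evaluations of the same map $G$ before discarding it. The iteration \eqref{eq:sa} is left unchanged. Under the local geometric conditions used in \cite{J}, and on the event that one specified iterate is near $x^\star$, our estimator has expected error
\[
\E\|\hat\Sigma_n-\Sigma\|_F=
\begin{cases}
O(n^{-1/2})&\text{for martingale difference noise},\\
O(\sqrt{\log n/n})&\text{for geometrically mixing noise}.
\end{cases}
\]
The bounds hold for every $\alpha$, and we prove matching lower bounds. Compared with \cite{J}, the exponent rises from $1/8$ to $1/2$, the factor $\sqrt d$ disappears, the Frobenius norm replaces the spectral norm, and four moments replace eight. The second line covers Markovian data, one of the open directions in \cite{J}. The price is the extra evaluations. They are available whenever $A(\cdot,Z)$ is computed from an observed data point, and by \cite{NH,BNS} some information beyond the iterates is necessary.

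We estimate $Ju$ by comparing a run of the algorithm tilted in the direction $u$ with an untilted run on the same data. Finite differences with common random numbers are classical \cite{GY}, and differences of stochastic gradients were used for inference in \cite{LKLC}. Three difficulties stand between this idea and the rates above.
\begin{enumerate}
\item The map $G$ may be discontinuous, so nearby runs need not contract toward each other. To use a tilt of size $n^{-1/2}$, we must control their difference to accuracy $n^{-1}$. We prove that each run follows a common linear recursion up to an error of the order of the stepsize. The proof builds on the shadow sequence of \cite{DDJ,J} and handles dependent noise at the same time.
\item The stepsize must therefore come down to order $1/n$. The usual schedule $c/t$ needs $c$ to be tuned to the unknown growth constant. We use a schedule with inverse square decay, which works for every value of that constant. A related robustness of annealed stepsizes in convex optimization is studied in \cite{AK}.
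\item Estimating all $d$ columns of $J$ would introduce a power of $d$. We estimate only products $JB$, and divide the samples among the singular directions of $B$ in proportion to its singular values. The error then depends on the nuclear norm of $B$, which is controlled by the noise moments.
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} gives the assumptions, the estimator, and the upper and lower bounds. Section~\ref{sec:global} removes the localization. Section~\ref{sec:examples} discusses algorithms and data models, and Section~\ref{sec:conclusion} lists open questions. The main proofs are in the appendix.

\section{Notations and preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The closed ball of radius $r$ about $x$ is $\BB_r(x)$, the unit ball is $\BB$, and $P_Q$ is the nearest-point projection onto a set $Q$. For a set-valued map $F$, the set $\dom F$ consists of the points where $F$ is nonempty.

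Given a filtration $(\cF_k)$, we put $\E_k=\E[\,\cdot\mid\cF_k]$. Conditional expectations of random maps are taken with regular conditional distributions. Bounds on them are understood to hold almost surely for all arguments at once, so that $\cF_k$-measurable arguments may be substituted.

\paragraph{Smooth manifold.}
For a $C^2$ manifold $\cM\subset\R^d$ and $y\in\cM$, let $P_y$ be the orthogonal projection onto the tangent space $T_\cM(y)$. A map on $\cM$ is $C^2$ if it locally has a $C^2$ extension. Its covariant Jacobian $\nabla_\cM$ is the Jacobian of the extension restricted to the tangent space. Near any $y\in\cM$, the projection $P_\cM$ is single-valued and $C^1$, with Jacobian $P_y$ at $y$ \cite{LM}. The vector $x-P_\cM(x)$ is normal to $\cM$ at $P_\cM(x)$.

\section{Assumptions and main results}\label{sec:main}

Fix $F\colon\R^d\rightrightarrows\R^d$ and a point $x^\star$ with $0\in F(x^\star)$. The assumptions involve constants $K\ge1$, $\gamma,\mu>0$, $r\in(0,1]$, $\rho\in[0,1)$, and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on these quantities. We put $\cU=\BB_r(x^\star)\cap\dom F$.

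\begin{assumption}[Smooth structure]\label{as:smooth}
There is a $C^2$ manifold $\cM$ containing $x^\star$ such that, for $y\in\cM$ near $x^\star$, the map $F_\cM(y):=P_yF(y)$ is single-valued and $C^2$, and
\begin{equation}\label{eq:growth}
\langle F_\cM(y),y-x^\star\rangle\ge\gamma\|y-x^\star\|^2 .
\end{equation}
\end{assumption}

Set $P=P_{x^\star}$ and $H=P\nabla_\cM F_\cM(x^\star)P$. We take $r$ small enough that $P_\cM$ is single-valued and $2$-Lipschitz on $\BB_r(x^\star)$. By Taylor's theorem we may also choose $r$ and $K$ so that $\|H\|_2\le K$ and, for all $y,y'\in\cM\cap\BB_{2r}(x^\star)$, inequality \eqref{eq:growth} holds together with
\begin{equation}\label{eq:taylor}
\begin{aligned}
\|P_y-P_{y'}\|_2&\le K\|y-y'\|,&\|(I-P_y)(y'-y)\|&\le K\|y'-y\|^2,\\
\|F_\cM(y)-F_\cM(y')\|&\le K\|y-y'\|,\quad&\|F_\cM(y)-H(y-x^\star)\|&\le K\|y-x^\star\|^2 .
\end{aligned}
\end{equation}
This is \cite[Assumption 3.1]{J} with smoothness order two. Order one is allowed in the statement there, but the proof there also uses a quadratic remainder and Lipschitz tangent projections.

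Letting $y\to x^\star$ in \eqref{eq:growth} gives $\langle Hu,u\rangle\ge\gamma\|u\|^2$ on $T_\cM(x^\star)$. Hence the pseudoinverse $J:=H^\dagger$ satisfies
\[
HJ=JH=P,\qquad J=PJP,\qquad \|J\|_2\le1/\gamma .
\]
The three inequalities in the next assumption are those of \cite[Assumptions 3.2 and 3.3]{J}.

\begin{assumption}[Update map]\label{as:G}
Each $G_\eta$ is measurable, and $x-\eta G_\eta(x,\nu)\in\dom F$ whenever $x\in\dom F$. For all $x\in\cU$, $\nu\in\R^d$ and $\eta>0$, with $y=P_\cM(x)$ and $D=\|x-y\|$:
\begin{enumerate}
\item \textbf{(Steplength)} $\|G_\eta(x,\nu)\|\le K(1+\|\nu\|)$.
\item \textbf{(Tangent comparison)} $\|P_y(G_\eta(x,\nu)-\nu)-F_\cM(y)\|\le K(1+\|\nu\|)^2(D+\eta)$.
\item \textbf{(Proximal aiming)} $\langle G_\eta(x,\nu)-\nu,x-y\rangle\ge\mu D-(1+\|\nu\|)^2(D\omega(D)+K\eta)$.
\end{enumerate}
\end{assumption}

The noise consists of random maps $\nu_k\colon\dom F\to\R^d$, each jointly measurable with respect to $\cF_k$ and its argument. The initial point $x_0\in\dom F$ is deterministic.

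\begin{assumption}[Moments]\label{as:mom}
For all $k\ge0$ and $x\in\cU$,
\[
\E_k\|\nu_{k+1}(x)\|^4\le K,\qquad \E_k\|\nu_{k+1}(x)-\nu_{k+1}(x^\star)\|^2\le K\|x-x^\star\|^2 .
\]
\end{assumption}

\begin{assumption}[Dependence]\label{as:mix}
Put $\zeta_k=P\nu_k(x^\star)$. There are deterministic matrices $\Gamma_0,\Gamma_1,\dots$ such that for all $k\ge0$, $j\ge1$ and $l\ge0$:
\begin{enumerate}
\item On $\cU$, the map $x\mapsto\E_k\nu_{k+j}(x)$ has norm and Lipschitz constant at most $K\rho^j$.
\item $\|\E_k[\zeta_{k+j+l}\zeta_{k+j}^\top]-\Gamma_l\|_F\le K\rho^{j+l}$.
\end{enumerate}
\end{assumption}

For $\rho=0$, the noise is a martingale difference whose tangential covariance at $x^\star$ is constant. This is the model of \cite{J}, with $\nu_k(x)=\nu_k^{(1)}+\nu_k^{(2)}(x)$ in the notation there. Since we use several runs, we impose the moment bound and the invariance of $\dom F$ pointwise, where \cite{J} imposes them along one trajectory. The case $\rho>0$ includes Markovian data (Proposition~\ref{prop:markov}).

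Taking $k=0$, $j=1$ and conditioning on $\cF_1$ shows that $\|\Gamma_l\|_F\le C\rho^l$, with the convention $0^0=1$. Put $\Gamma_{-l}=\Gamma_l^\top$ and define
\begin{equation}\label{eq:Sigma}
\Gamma=\sum_{l\in\mathbb Z}\Gamma_l,\qquad \Sigma=J\Gamma J^\top .
\end{equation}
The matrix $\Gamma$ is the limit of the second moment matrices of $n^{-1/2}\sum_{k\le n}\zeta_k$, so it is symmetric and positive semidefinite. For $\rho=0$, $\Sigma$ is the matrix studied in \cite{DDJ,J}. The next result, proved in Appendix~\ref{app:clt}, shows that it is also the right target for $\rho>0$.

\begin{proposition}\label{prop:clt}
Suppose Assumptions~\ref{as:smooth}--\ref{as:mix} hold and $x_k\to x^\star$ in probability. Then $\sqrt n(\bar x_n-x^\star)\xrightarrow{D}N(0,\Sigma)$.
\end{proposition}

\paragraph{The estimator.}
We work in epochs indexed by $N=1,2,4,\dots$. Epoch $N$ begins at time $m=6N$ and uses the samples $m+1,\dots,2m$.

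An \emph{auxiliary run} with length parameter $N'\ge1$ and tilt $v\in\R^d$, started at a time $s\ge m$, is the sequence $z_0^v=x_m$,
\begin{equation}\label{eq:run}
z^v_{t+1}=z^v_t-\theta_tg^v_t,\qquad g^v_t=G_{\theta_t}\big(z^v_t,\ \nu_{s+t+1}(z^v_t)-v\big),
\end{equation}
computed for $0\le t<2N'$ with the stepsizes
\begin{equation}\label{eq:theta}
1/\theta_t=\max\big\{(N')^{3/4},\ \min\{t,N'\}^2/N'\big\}.
\end{equation}
In particular $\theta_t=1/N'$ for $t\ge N'$. We build three operations from such runs.

\smallskip\noindent\emph{Noise covariance.} Choose an integer lag $0\le L\le N/4$ and put $\cI=\{N+L,\dots,2N-L-1\}$. From one untilted run with parameter $N$, form
\[
\tilde\Gamma=\frac1{|\cI|}\sum_{t\in\cI}g_t^0\Big(\sum_{j=-L}^Lg^0_{t+j}\Big)^{\!\top},\qquad
\hat\Gamma=\tilde\Gamma\,\one\{\|\tilde\Gamma\|_*\le N\}.
\]

\noindent\emph{Product of $J$ with a vector.} Given a unit vector $u$, perform two runs with parameter $N'$ on the same samples, with tilts $v=u/\sqrt{N'}$ and $0$. Set
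\[
\probe_{N'}(u)=\sqrt{N'}\;P_\BB\Big(\frac1{N'}\sum_{t=N'}^{2N'-1}(z_t^v-z_t^0)\Big),\qquad \probe_0(u)=0 .
\]

\noindent\emph{Product of $J$ with a matrix.} Given a matrix $B\ne0$ with singular value decomposition $B=\sum_j\sigma_ju_j(u_j')^\top$, set
\[
\mult(B)=\sum_j\sigma_j\,\probe_{N_j}(u_j)\,(u'_j)^\top,\qquad N_j=\big\lfloor N\sigma_j/\|B\|_*\big\rfloor ,
\]
and let $\mult(0)=0$. The probes are run one after another, and together they use at most $2N$ samples.

\smallskip
The epoch is divided into three stages of $2N$ samples, which compute in turn
\[
\hat\Gamma,\qquad B_1=\mult(\hat\Gamma),\qquad B_2=\mult(B_1^\top).
\]
Its output is the Frobenius projection of $B_2$ onto the convex set $\{X=X^\top\succeq0:\|X\|_F\le\sqrt N\}$. For $n\ge12$, we let $\hat\Sigma_n$ be the output of the last epoch completed by time $n$. The symbols $N$, $m$, $L$ then refer to that epoch, so $n/4<m\le n/2$.

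Each sample is used in at most two auxiliary steps, and $n$ need not be known in advance. The memory is $O(d^2+Ld)$. Apart from evaluating $G$, the work is $O(d^2)$ per sample plus three matrix factorizations per epoch. This is $O(d^2)$ per sample on average once $n\ge d$.

Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:smooth}--\ref{as:mix} hold. There are $\delta,C>0$, depending only on $K,\gamma,\mu,r,\rho,\omega$, such that for all $n\ge12$,
\[
\E\Big[\|\hat\Sigma_n-\Sigma\|_F\,\one\{\|x_m-x^\star\|\le\delta\}\Big]\le C\Big(\sqrt{\frac{L+1}{n}}+\rho^{L+1}\Big).
\]
In particular:
\begin{enumerate}
\item If $\rho=0$, the choice $L=0$ gives the bound $Cn^{-1/2}$.
\item If $\rho>0$ and $b\ge1/(2\log(1/\rho))$, the choice $L=\lfloor\min\{b\log N,N/4\}\rfloor$ gives the bound $C\sqrt{(1+b\log n)/n}$.
\end{enumerate}
\end{theorem}

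\begin{remark}
With the batch sizes recommended there, \cite[Theorem 3.1]{J} bounds the expected spectral error by a multiple of
\[
k_s^3\big(d\,n^{-(1-\alpha)/2}+\sqrt d\,n^{-(1-\alpha)/4}\big)
\]
on the event that all of $x_{k_s},\dots,x_n$ lie in $\BB_\delta(x^\star)$. For $k_s\le n/4$ that event is contained in ours, and our bound does not depend on $k_s$. We also do not need the iterates to be bounded in mean square. In both papers the constants involve moments of the \emph{norm} of the noise. Our bound is dimension-free in this normalization; in a family of problems where $K$ grows with $d$, so does $C$.
\end{remark}

Both rates are optimal, already in a simple example. On $\R^2$, let $F=\partial f$ with $f(a,b)=|a|+b^2/2$, and let $G_\eta((a,b),\nu)=(\operatorname{sign}a,b)+\nu$. Let $\mathcal N_\rho$ be the class of noise sequences $\nu_k(\cdot)\equiv(0,\chi_k)$, $|\chi_k|\le1$, that satisfy Assumption~\ref{as:mix} with $K=2$. The other assumptions hold with $\cM=\{0\}\times\R$, $K=2$, $\gamma=\mu=r=1$ and $\omega=0$.

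\begin{theorem}\label{thm:lower}
For each $\rho\in[0,1)$ there is $c_\rho>0$ such that, for all large $n$, every estimator $\tilde\Sigma$ based on $\nu_1(\cdot),\dots,\nu_n(\cdot)$ satisfies
\[
\sup_{\mathcal N_\rho}\E\|\tilde\Sigma-\Sigma\|_2\ge
\begin{cases}c_0\,n^{-1/2}&\text{if }\rho=0,\\ c_\rho\sqrt{\log n/n}&\text{if }\rho>0.\end{cases}
\]
\end{theorem}

The proof is a two-point argument, given in Appendix~\ref{app:lower}. The rate $\sqrt{\log n/n}$ is familiar from lag-window estimation of a spectral density with exponentially decaying autocovariances \cite{PR}. The two theorems show that not knowing the operator and the manifold costs only a constant factor.

\paragraph{Proof ideas.}
On the second half of a run with parameter $N$ and tilt $\|v\|\le N^{-1/2}$, we show that
\[
z_t^v=x^\star+Jv+\ell_t+O(1/N)
\]
in a time-averaged mean square sense. The term $\ell_t$ solves a linear recursion driven by the noise at $x^\star$. It is as large as the signal $Jv$, but it does not depend on $v$ and cancels in a probe. A probe therefore has mean square error $O(1/N)$. By orthogonality of the right singular vectors, the squared error of $\mult(B)$ is of order $\sum_j\sigma_j^2/(N_j+1)\le\|B\|_*^2/N$.

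The matrix $\hat\Gamma$ is in general inconsistent for $\Gamma$, because the updates have a normal component of order one. Its tangential block is accurate, however, and multiplication by $J$ on both sides removes the rest. For this reason the manifold and its dimension never have to be estimated.

\section{Global guarantee}\label{sec:global}

Theorem~\ref{thm:main} restricts only one iterate, so a moment bound on that iterate removes the indicator. The first two conditions below are those of \cite[Assumption 4.1]{J}.

\begin{assumption}\label{as:global}
For all $x\in\dom F$, $\nu\in\R^d$, $\eta>0$ and $k\ge0$:
\begin{enumerate}
\item $\langle G_\eta(x,\nu)-\nu,x-x^\star\rangle\ge\gamma\|x-x^\star\|^2-K\eta(1+\|x-x^\star\|^2+\|\nu\|^2)$.
\item $\|G_\eta(x,\nu)\|^2\le K(1+\|x-x^\star\|^2+\|\nu\|^2)$.
\item $\E_k\|\nu_{k+1}(x)\|^4\le K(1+\|x-x^\star\|^4)$.
\end{enumerate}
In addition, item 1 of Assumption~\ref{as:mix} holds on all of $\dom F$.
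\end{assumption}

\begin{theorem}\label{thm:global}
Under Assumptions~\ref{as:smooth}--\ref{as:mix} and \ref{as:global}, we have $\E\|x_k-x^\star\|^4\le Ck^{-2\alpha}$ for $k\ge1$, and for $n\ge12$,
\[
\E\|\hat\Sigma_n-\Sigma\|_F\le C\Big(\sqrt{\frac{L+1}{n}}+\rho^{L+1}\Big).
\]
Here $C$ may also depend on $\eta$, $\alpha$ and $\|x_0-x^\star\|$, but not on $d$.
\end{theorem}

The proof is in Appendix~\ref{app:global}. Unlike \cite[Theorem 4.1]{J}, this result does not require sub-Gaussian noise, and passing to the global bound loses no logarithm. With $L$ as in Theorem~\ref{thm:main}, Proposition~\ref{prop:clt} and Slutsky's lemma give $\sqrt n\,a^\top(\bar x_n-x^\star)/(a^\top\hat\Sigma_na)^{1/2}\xrightarrow{D}N(0,1)$ whenever $a^\top\Sigma a>0$.

\section{Examples of stochastic approximation algorithms}\label{sec:examples}

\subsection{Projected and proximal methods}

Consider $F=A+\partial f_1+\partial f_2$, where $A(x)=\E[A(x,Z)]$ and $f_1$ are locally Lipschitz. Suppose that either $f_2$ is the indicator of a closed set, or $f_1=0$ and $f_2$ is closed, bounded below and Lipschitz on its domain. These are the settings of the projected forward method and the forward-backward method. With a selection $s_1$ of $\partial f_1$, an auxiliary step on the data point $Z$ is
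\[
z_{t+1}\in\prox_{\theta_tf_2}\big(z_t-\theta_t(A(z_t,Z)+s_1(z_t)-v)\big).
\]
Thus the implementation subtracts a fixed vector from the stochastic operator. It never needs the noise itself.

Suppose that $-A(x^\star)$ is a Fr\'echet subgradient of $f_1+f_2$ at $x^\star$, that $f_1+f_2$ has a $C^2$ active manifold for this vector, and that $f_1,f_2$ are $(b_\le)$-regular and strongly $(a)$-regular along it. Then the inequalities of Assumption~\ref{as:G} hold by results of \cite{DDJ}; see \cite[Section 5]{J} for the definitions and statements. As shown in \cite[Appendix A]{J}, Assumptions~\ref{as:smooth} and \ref{as:G} cover $\ell_1$-regularized problems and nonlinear programs with linearly independent active constraint gradients. In both cases we take the data to be $C^3$, and strict complementarity and second-order sufficiency are required. Convexity is not.

\subsection{Independent and Markovian data}

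Let $\nu_k(x)=A(x,Z_k)-A(x)$, and let $\cF_k$ be generated by the data up to time $k$. For i.i.d.\ data, Assumption~\ref{as:mom} is a moment condition on $A(x,Z)$, and Assumption~\ref{as:mix} then holds with $\rho=0$.

\begin{proposition}\label{prop:markov}
Let $(Z_k)_{k\ge0}$ be a Markov chain with stationary law $\pi$. Suppose its $j$-step law from every state is within $K_0\rho^j$ of $\pi$ in total variation, where $\rho\in(0,1)$. Let $A(x)=\int A(x,z)\,\pi(dz)$, and suppose $A(\cdot,z)$ is bounded and Lipschitz on $\cU$, uniformly in $z$. Then Assumptions~\ref{as:mom} and \ref{as:mix} hold, with $K$ depending only on $K_0$ and these two bounds.
\end{proposition}

\begin{proof}
Assumption~\ref{as:mom} is immediate. For a bounded function $\psi$ with values in a Euclidean space,
\[
\Big\|\E_k\psi(Z_{k+j})-\int\psi\,d\pi\Big\|\le2K_0\rho^j\sup\|\psi\| .
\]
Applying this to $A(x,\cdot)$ and to $A(x,\cdot)-A(x',\cdot)$ gives item 1 of Assumption~\ref{as:mix}. Write $\zeta_k=\zeta(Z_k)$. The same inequality shows that $\psi_l(z)=\E[\zeta(Z_l)\mid Z_0=z]\,\zeta(z)^\top$ has Frobenius norm at most a constant times $\rho^l$. Applying it once more, to $\psi_l$, gives item 2 with $\Gamma_l=\int\psi_l\,d\pi$.
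\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

With two extra updates per sample, the limiting covariance of nonsmooth SA can be estimated online at the same rate as the long-run covariance of directly observed noise. We have not optimized the dependence of the constants on $\gamma$, $\mu$ and $K$, and the constants from our proof are large. For dependent noise, the optimal lag uses an upper bound on $\rho$, and a data-driven choice would be useful. Our analysis does not cover Markov chains whose kernel depends on the iterate, since the auxiliary runs could then no longer share one data stream.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout the appendix we take $x^\star=0$, and $\delta$ is the radius from Lemma~\ref{lem:lyap}.

We first introduce the classical martingale decomposition of the noise \cite{Gordin,BMP}. Define
\[
h_k(x)=\sum_{j\ge1}\E_k\nu_{k+j}(x)\quad(x\in\cU),\qquad h_k(x)=0\quad(x\notin\cU),
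\]
and $M_{k+1}(x)=\nu_{k+1}(x)+h_{k+1}(x)-h_k(x)$. If $\rho=0$, then $h_k=0$. In general $\|h_k\|\le C$ and $h_k$ is $C$-Lipschitz on $\cU$. Hence, for $x\in\cU$,
\begin{equation}\label{eq:M}
\E_kM_{k+1}(x)=0,\quad\E_k\|M_{k+1}(x)\|^4\le C,\quad\E_k\|M_{k+1}(x)-M_{k+1}(0)\|^2\le C\|x\|^2 .
\end{equation}
Put $\xi_k=PM_k(0)$ and $p_k=Ph_k(0)$, so that $\zeta_k=\xi_k+p_{k-1}-p_k$. The $\xi_k$ are martingale differences and the $p_k$ are bounded. For every interval $\mathcal J$ of positive integers, therefore,
\begin{equation}\label{eq:interval}
\E_0\Big\|\sum_{k\in\mathcal J}\xi_k\Big\|^2+\E_0\Big\|\sum_{k\in\mathcal J}\zeta_k\Big\|^2\le C|\mathcal J| .
\end{equation}

The noise assumptions are invariant under shifts of time. When studying one run, we therefore reset its starting time to $0$ and condition on $\cF_0$. We associate with the run the sequences
\begin{equation}\label{eq:ell}
\begin{gathered}
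\ell_0=0,\qquad\ell_{t+1}=(I-\theta_tH)\ell_t-\theta_t\xi_{t+1},\\
\cE^v_t=z_t^v-Jv-\ell_t,\qquad Q_t^v=\|\cE_t^v\|^2+\|z_t^v\|^4 .
\end{gathered}
\end{equation}
Note that $\ell_t$ lies in $T_\cM(0)$ and does not depend on $v$.

We now deduce the theorem from Lemmas~\ref{lem:mult} and \ref{lem:noise} below. Since $J=JP$ and $\Gamma=\Gamma^\top$,
\[
B_2-\Sigma=(B_2-JB_1^\top)+J(B_1-J\hat\Gamma)^\top+J(P\hat\Gamma P-\Gamma)^\top J^\top .
\]
Work on the event $\{\|x_m\|\le\delta\}$. Applying Lemma~\ref{lem:mult} to the third and second stages, and then Lemma~\ref{lem:noise}, gives
\begin{align*}
\E_m\|B_2-\Sigma\|_F&\le\frac C{\sqrt N}\,\E_m\big[\|B_1\|_*+\|\hat\Gamma\|_*\big]+C\,\E_m\|P\hat\Gamma P-\Gamma\|_F\\
&\le C\Big(\sqrt{\frac{L+1}N}+\rho^{L+1}\Big).
\end{align*}
If $\|\Sigma\|_F\le\sqrt N$, the final projection does not increase the error. Otherwise $N\le C$ and the error is at most $2\|\Sigma\|_F\le C$, so the same bound holds. Since $N>n/24$, the main inequality follows. Item 1 is immediate. In item 2 we have $\rho^{L+1}\le\max\{N^{-1/2},\rho^{N/4}\}\le CN^{-1/2}$. \qed

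\begin{lemma}\label{lem:mult}
Let $B$ be $\cF_s$-measurable, where $s\ge m$, and start $\mult(B)$ at time $s$. On $\{\|x_m\|\le\delta\}$,
\[
\E_s\|\mult(B)-JB\|_F^2\le C\|B\|_*^2/N,\qquad\E_s\|\mult(B)\|_*\le C\|B\|_* .
\]
\end{lemma}

\begin{proof}
We first show that for every $N'\ge0$, conditionally on the past at the start of a probe,
\begin{equation}\label{eq:probe}
\E\|\probe_{N'}(u)-Ju\|^2\le\frac C{N'+1}.
\end{equation}
The error is always at most $\sqrt{N'}+1/\gamma$. This proves \eqref{eq:probe} when $N'$ is below the constant $N_0$ of Lemma~\ref{lem:run}.

For $N'\ge N_0$, let $\Omega$ be the event that the stopping times of both runs in Lemma~\ref{lem:run} exceed $2N'$. Its complement has probability at most $C/(N')^2$, and so contributes at most $C/N'$. On $\Omega$ we have $\|z_t^v-z_t^0\|\le r\le1$, so the projection $P_\BB$ has no effect. Also $z^v_t-z^0_t=Jv+\cE^v_t-\cE^0_t$. Thus, on $\Omega$,
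\[
\|\probe_{N'}(u)-Ju\|^2=\frac1{N'}\Big\|\sum_{t=N'}^{2N'-1}(\cE_t^v-\cE_t^0)\Big\|^2\le2\sum_{t=N'}^{2N'-1}(Q_t^v+Q_t^0),
\]
and Lemma~\ref{lem:run} gives \eqref{eq:probe}.

The directions, lengths and starting times of the probes in $\mult(B)$ are $\cF_s$-measurable, so \eqref{eq:probe} applies to each. The $u_j'$ are orthonormal and $N_j+1\ge N\sigma_j/\|B\|_*$. Therefore
\[
\E_s\|\mult(B)-JB\|_F^2=\sum_j\sigma_j^2\,\E_s\|\probe_{N_j}(u_j)-Ju_j\|^2\le\frac{C\|B\|_*}N\sum_j\sigma_j=\frac{C\|B\|_*^2}N .
\]
Finally $\|\mult(B)\|_*\le\sum_j\sigma_j\|\probe_{N_j}(u_j)\|$, and each probe has expected norm at most $C$ by \eqref{eq:probe}.
\end{proof}

\begin{lemma}\label{lem:noise}
On $\{\|x_m\|\le\delta\}$,
\[
\E_m\|\hat\Gamma\|_*\le C\sqrt{L+1},\qquad\E_m\|P\hat\Gamma P-\Gamma\|_F\le C\Big(\sqrt{\frac{L+1}N}+\rho^{L+1}\Big).
\]
\end{lemma}

\begin{proof}
Since $\|\hat\Gamma\|_*\le N$, we may assume $N\ge N_0$. Reset time, drop the superscript $v=0$, and let $\Omega=\{\tau>2N\}$ with $\tau$ from Lemma~\ref{lem:run}. For a random sequence $(a_t)$ indexed by a subset of $\{N,\dots,2N\}$, put
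\[
\av a^2=\frac1N\sum_t\E[\|a_t\|^2\one_\Omega].
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\E\Big[\Big\|\frac1N\sum_ta_tb_t^\top\Big\|_*\one_\Omega\Big]\le\av a\,\av b .
\end{equation}
Lemma~\ref{lem:run} gives $\av\cE\le C/N$ and, with Cauchy--Schwarz, $\av z\le C/\sqrt N$. Hence $\av\ell\le C/\sqrt N$. Since $\Omega\subset\{\tau>t\}\in\cF_t$, the steplength bound and Assumption~\ref{as:mom} give $\av g\le C$.

\emph{Nuclear norm.} For $t\in\cI$ let $W_t=\sum_{|j|\le L}g_{t+j}$. The stepsize is $1/N$ on this window, so
\[
W_t=N(z_{t-L}-z_{t+L+1})=N(\cE_{t-L}-\cE_{t+L+1})+\sum_{|j|\le L}(H\ell_{t+j}+\xi_{t+j+1}).
\]
By the triangle inequality and \eqref{eq:interval},
\[
\av W\le C+C(L+1)/\sqrt N+C\sqrt{L+1}\le C\sqrt{L+1}.
\]
As $|\cI|\ge N/2$, inequality \eqref{eq:CS} yields $\E[\|\tilde\Gamma\|_*\one_\Omega]\le C\sqrt{L+1}$. The event $\Omega^c$ contributes at most $(N+C)\PP(\Omega^c)\le C/N$ to each expectation in the lemma. The first claim follows.

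\emph{Tangential block.} Let $e_t=Pg_t-\zeta_{t+1}$. On $\{\tau>t\}$, with $y=P_\cM(z_t)$ and $\nu=\nu_{t+1}(z_t)$,
\[
e_t=(P-P_y)(g_t-\nu)+P_y(g_t-\nu)+P(\nu-\nu_{t+1}(0)).
\]
We have $\|y\|\le2\|z_t\|$ and $\|z_t-y\|\le\|z_t\|$. So \eqref{eq:taylor} and Assumptions~\ref{as:G} and \ref{as:mom} give $\E_t\|e_t\|^2\le C(\|z_t\|^2+N^{-2})$ on $\{\tau>t\}$ for $t\ge N$. By Lemma~\ref{lem:run}, $\av e\le C/\sqrt N$. Now expand
\[
|\cI|\,P\tilde\Gamma P=\sum_{t\in\cI}e_t(PW_t)^\top+\sum_{s=N}^{2N-1}V_se_s^\top+Y,
\]
where
\begin{equation}\label{eq:Y}
V_s=\sum_{t\in\cI,\ |t-s|\le L}\zeta_{t+1},\qquad Y=\sum_{t\in\cI}\sum_{|j|\le L}\zeta_{t+1}\zeta_{t+j+1}^\top .
\end{equation}
By \eqref{eq:interval}, $\av V\le C\sqrt{L+1}$. Applying \eqref{eq:CS} to the first two sums and Lemma~\ref{lem:Y} to $Y$, we get
\[
\E[\|P\tilde\Gamma P-\Gamma\|_F\one_\Omega]\le C\big(\sqrt{(L+1)/N}+\rho^{L+1}\big).
\]
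Replacing $\tilde\Gamma$ by $\hat\Gamma$ adds at most $\|\Gamma\|_F\,\PP(\Omega,\|\tilde\Gamma\|_*>N)$. By Markov's inequality this is at most $C\sqrt{L+1}/N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this example $J=P$. So $\Sigma=\Gamma$ has one nonzero entry, the long-run variance of $(\chi_k)$, and we identify the matrices $\Gamma_l,\Gamma$ with scalars.

Suppose two laws $\PP_0,\PP_1$ of the observations have targets at distance $\Delta$ and satisfy $\mathrm{KL}(\PP_0\|\PP_1)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Integrating the triangle inequality against the minimum of the two laws shows that one of the two risks is at least $\Delta/4$. We will also use that the divergence of a fair coin from a coin with success probability $(1+a)/2$ is $-\frac12\log(1-a^2)\le a^2$ for $|a|\le1/2$.

\emph{The case $\rho=0$.} Let $\kappa=1/(2\sqrt n)$. Take the $\chi_k$ i.i.d.\ and symmetric on $\{-1,0,1\}$, with $\PP_0(\chi_k\ne0)=1/2$ and $\PP_1(\chi_k\ne0)=(1+\kappa)/2$. The divergence is at most $n\kappa^2=1/4$, and $\Delta=\kappa/2$.

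\emph{The case $\rho>0$.} Put
\[
q=\Big\lfloor\frac{\log n}{4\log(1/\rho)}\Big\rfloor,\qquad\kappa=\frac12\sqrt{q/n}.
\]
For large $n$ we have $q\ge1$, $\kappa\le1/2$ and $\kappa\le n^{-1/4}\le\rho^q$. Under $\PP_0$ let the $\chi_k$, $k\in\mathbb Z$, be independent fair signs, so $\Gamma=1$.

Under $\PP_1$ we use a discrete autoregressive process \cite{JL}. Independently for each $k\ge1$, with probability $\kappa$ the index $k$ chooses a parent uniformly from $\{k-q,\dots,k-1\}$, and otherwise it is a root. All indices $k\le0$ are roots. Roots receive independent fair signs, and every other index copies the sign of its parent. Let $\cF_k$ contain all choices and signs up to $k$. Define $\Gamma_l$ as the probability that $0$ and $l$ have the same root in the stationary version of this construction, where every integer may choose a parent.

We check Assumption~\ref{as:mix}. The ancestral line of $k+j$ needs at least $j/q$ steps to reach an index at most $k$. This has probability at most $\kappa^{j/q}\le\rho^j$, so $|\E_k\chi_{k+j}|\le\rho^j$. Next let $\Omega_1$ be the event that the root of $k+j+l$ exceeds $k$, and let $\Omega_2\subset\Omega_1$ be the event that, in addition, $k+j$ has the same root. Both events depend only on the choices after time $k$. Averaging over the sign of that root gives
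\[
\E_k[\chi_{k+j+l}\chi_{k+j}\one_{\Omega_1}]=\PP_1(\Omega_2).
\]
Moreover $|\Gamma_l-\PP_1(\Omega_2)|\le\PP_1(\Omega_1^c)\le\rho^{j+l}$. Hence item 2 holds with $K=2$.

We have $\Gamma_0=1$, $\Gamma_l\ge0$ for all $l$, and $\Gamma_l\ge\kappa/q$ for $1\le l\le q$. Thus $\Delta\ge2\kappa$. Under $\PP_1$, the conditional mean of $\chi_k$ given the earlier signs is $a_k=(\kappa/q)\sum_{i=1}^q\chi_{k-i}$. By the chain rule, the divergence between the laws of $(\chi_{1-q},\dots,\chi_n)$ is at most
\[
\sum_{k=1}^n\E_{\PP_0}[a_k^2]=n\kappa^2/q=1/4 .
\]
One of the two risks is therefore at least $\kappa/2\ge c_\rho\sqrt{\log n/n}$. \qed

\section{Proof of Proposition~\ref{prop:clt}}\label{app:clt}

Fix $k_0$ large enough that $\theta_t=\eta_{k_0+t+1}$ satisfies the hypotheses of Lemma~\ref{lem:lyap}. Apply that lemma to $z_t=x_{k_0+t}$ with $v=0$, on the event $\{\|x_{k_0}\|\le\delta\}$. In this proof the constants in $O(\cdot)$ may depend on $k_0,\eta,\alpha$.

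Lemma~\ref{lem:chung} gives $\phi_t=O(t^{-2\alpha})$. Summing \eqref{eq:lyap} over $T\le t<2T$ then gives
\[
\sum_{t=T}^{2T-1}\E[Q_t\one_{\tau>t}]=O(T^{-\alpha}+T^{1-2\alpha})=O(T^{1-2\alpha}).
\]
By Cauchy--Schwarz on dyadic blocks, $\sum_{t<n}\E[\|z_t-\ell_t\|\one_{\tau=\infty}]=O(n^{1-\alpha})=o(\sqrt n)$.

Next, $\E\|\ell_{t+1}\|^2\le(1-\gamma\theta_t)\E\|\ell_t\|^2+C\theta_t^2$, so $\E\|\ell_t\|^2=O(t^{-\alpha})$ by Lemma~\ref{lem:chung}. With the noise indexed by the original time, \eqref{eq:ell} gives
\[
\sum_{t<n}\ell_t+J\sum_{t<n}\xi_{k_0+t+1}=J\sum_{t<n}\frac{\ell_t-\ell_{t+1}}{\theta_t}
=J\sum_{t=1}^{n-1}\Big(\frac1{\theta_t}-\frac1{\theta_{t-1}}\Big)\ell_t-\frac{J\ell_n}{\theta_{n-1}} .
\]
The right side is $O(n^{\alpha/2})$ in $L^2$. The event $\{\|x_{k_0}\|\le\delta,\ \tau=\infty\}$ has probability at least $\PP(\|x_{k_0}\|\le\delta)-C\sum_{k>k_0}\eta_k^4$, which tends to one as $k_0\to\infty$. We conclude that
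\[
\sqrt n\,\bar x_n=-\frac1{\sqrt n}J\sum_{k=1}^n\xi_k+o_\PP(1).
\]

The $\xi_k$ have bounded fourth moments. By the martingale central limit theorem \cite[Theorem 3.2]{HH}, it suffices to show that $n^{-1}\sum_{k\le n}\xi_k\xi_k^\top\to\Gamma$ in probability. Put $X_k=\zeta_k\zeta_k^\top+p_k\zeta_k^\top+\zeta_kp_k^\top$. From $\zeta_k+p_k=\xi_k+p_{k-1}$ we obtain
\[
X_k-\xi_k\xi_k^\top=(\xi_kp_{k-1}^\top+p_{k-1}\xi_k^\top)+(p_{k-1}p_{k-1}^\top-p_kp_k^\top).
\]
The first bracket is a martingale difference bounded in $L^2$, and the second telescopes. So their averages tend to zero. The $X_k$ are bounded in $L^2$. Since $p_k=\sum_{l\ge1}\E_k\zeta_{k+l}$, Assumption~\ref{as:mix} gives $\|\E_iX_k-\Gamma\|_F\le C\rho^{k-i}$ for $i<k$. Hence $|\E\langle X_i-\Gamma,X_k-\Gamma\rangle|\le C\rho^{|k-i|}$, and $n^{-1}\sum_{k\le n}X_k\to\Gamma$ in $L^2$. \qed

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

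Here constants may depend on $\eta,\alpha,\|x_0\|$. Define $h_k$ by its series on all of $\dom F$, where it is now bounded and Lipschitz. Put
\[
\theta=\eta_{k+1},\qquad\tilde x_k=x_k-\eta_{k+1}h_k(x_k),\qquad W_k=\|\tilde x_k\|^2,\qquad w=1+\|x_k\|+\|\nu_{k+1}(x_k)\|,
\]
and let $g$ be the value of $G$ in \eqref{eq:sa}. Then $\|g\|\le Cw$ and $\E_kw^4\le C(1+W_k^2)$. Since $\eta_{k+1}-\eta_{k+2}=O(\theta^2)$, we have $\tilde x_{k+1}=\tilde x_k-\theta\tilde g$ with
\[
\tilde g=g-\nu_{k+1}(x_k)+M_{k+1}(x_k)+O(\theta w),\qquad\|\tilde g\|\le Cw .
\]
Item 1 of Assumption~\ref{as:global} and $\|\tilde x_k-x_k\|\le C\theta$ give $\E_k\langle\tilde g,\tilde x_k\rangle\ge\gamma W_k-C\theta(1+W_k)$. Therefore
\begin{align*}
\E_k[W_{k+1}-W_k]&\le-2\gamma\theta W_k+C\theta^2(1+W_k),\\
\E_k(W_{k+1}-W_k)^2&\le C\theta^2W_k(1+W_k)+C\theta^4(1+W_k^2).
\end{align*}
Expanding $W_{k+1}^2$ and applying Young's inequality to the term $\theta^2W_k$, we get
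\[
\E W_{k+1}^2\le(1-3\gamma\theta+C\theta^2)\E W_k^2+C\theta^3 .
\]
Lemma~\ref{lem:chung} yields $\E W_k^2\le Ck^{-2\alpha}$, and so $\E\|x_k\|^4\le Ck^{-2\alpha}$. Since $\|\hat\Sigma_n\|_F\le\sqrt N$ and $2\alpha>1$,
\[
\E\big[\|\hat\Sigma_n-\Sigma\|_F\one\{\|x_m\|>\delta\}\big]\le C\sqrt N\,m^{-2\alpha}\le Cn^{-1/2}.
\]
Adding the bound of Theorem~\ref{thm:main} completes the proof. \qed

\section{Technical lemmas}

In this section a run starts at time $0$, its initial point $z_0\in\dom F$ and its tilt $v$ are $\cF_0$-measurable, and all expectations are conditional on $\cF_0$. For the analysis we continue \eqref{eq:run} for all $t\ge0$. We omit the superscript $v$.

The next lemma is the main estimate. For untilted runs with martingale noise, the one-step relations \eqref{eq:shadow} and \eqref{eq:D2} are due to \cite{DDJ}, and a summed bound on the squared distance to $\cM$ appears in \cite{J}.

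\begin{lemma}\label{lem:lyap}
There are constants $\delta,\bar\theta\in(0,1]$ with the following property. Consider \eqref{eq:run} with any deterministic stepsizes such that, for all $t$,
\[
\|z_0\|\le\delta,\qquad\|v\|^2\le\theta_t\le\bar\theta,\qquad0\le1/\theta_{t+1}-1/\theta_t\le2 .
\]
Then there are a stopping time $\tau$ and numbers $\phi_t\ge0$ with $\phi_0\le C$, such that $\|z_t\|\le r/2$ for $t<\tau$ and, for all $t,T\ge0$,
\begin{gather}
\phi_{t+1}\le(1-c\theta_t)\phi_t-c\theta_t\E[Q_t\one_{\tau>t}]+C\theta_t^3,\label{eq:lyap}\\
\PP(\tau\le T)\le C\sum_{t<T}\theta_t^4 .\label{eq:exit}
\end{gather}
\end{lemma}

\begin{proof}
Let $y(\cdot)$ and $D(\cdot)$ be the maps of Lemma~\ref{lem:geom}, and define
\[
\tilde z_t=z_t-\theta_th_t(z_t),\quad y_t=y(\tilde z_t),\quad D_t=D(\tilde z_t),\quad R_t=(\|y_t\|^2+D_t^2)^{1/2}.
\]
Put $\tau=\inf\{t:R_t>\epsilon\}$ and $\delta=\epsilon/6$. We choose $\epsilon\le r/4$ small first, and $\bar\theta$ small afterwards.

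We have $\|z_t-\tilde z_t\|\le C\theta_t$ and $\|\tilde z_t\|/\sqrt2\le R_t\le\sqrt5\|\tilde z_t\|$. So for small $\bar\theta$ we have $R_0\le\epsilon/2$, and $\|z_t\|,\|\tilde z_t\|\le2\epsilon\le r/2$ for $t<\tau$. All one-step estimates below are on the event $\{t<\tau\}$. We abbreviate
\[
\theta=\theta_t,\qquad\nu=\nu_{t+1}(z_t),\qquad M=M_{t+1}(z_t),\qquad w=1+\|\nu\| .
\]
Then $\E_tw^4\le C$, $1+\|\nu-v\|\le2w$ and $\|g_t\|\le Cw$.

\medskip\noindent\textbf{Step 1: tangential and normal motion.}
The constants $C$ in this step do not depend on $\epsilon$ or $\bar\theta$. We have
\[
\|h_{t+1}(z_{t+1})-h_{t+1}(z_t)\|\le C\|z_{t+1}-z_t\|\le C\theta w .
\]
If $z_{t+1}\in\cU$, this is Lipschitz continuity. Otherwise $\|z_{t+1}-z_t\|\ge r/2$, and it follows from boundedness of $h_{t+1}$. Since $0\le\theta-\theta_{t+1}\le2\theta^2$, we obtain
\begin{equation}\label{eq:gtilde}
\tilde z_{t+1}=\tilde z_t-\theta\tilde g,\qquad\tilde g=g_t-\nu+M+O(\theta w),\qquad\|\tilde g\|\le Cw .
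\end{equation}
By Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:incr}
\|y_{t+1}-y_t\|+|D_{t+1}-D_t|+|R_{t+1}-R_t|\le C\theta w .
\end{equation}
The same lemma shows that $y(z_t)$ and $z_t-y(z_t)$ are within $C\theta$ of $y_t$ and $\tilde z_t-y_t$, respectively.

Tangent comparison at $(z_t,\nu-v)$, together with \eqref{eq:taylor}, now gives
\[
P_{y_t}(g_t-\nu+v)=F_\cM(y_t)+O(w^2(D_t+\theta)).
\]
Combining this with \eqref{eq:gtilde} and Lemma~\ref{lem:geom}(b), we find
\begin{equation}\label{eq:shadow}
y_{t+1}=y_t-\theta\big[F_\cM(y_t)+P_{y_t}(M-v)\big]+O\big(\theta w^2(D_t+\theta)\big).
\end{equation}

For the normal direction, choose $\epsilon$ and $\bar\theta$ so that $4\,\omega(2\epsilon)\E_tw^2\le\mu/4$ and $\|v\|\le\mu/4$. Proximal aiming at $(z_t,\nu-v)$ gives
\[
\E_t\langle g_t-\nu,z_t-y(z_t)\rangle\ge\tfrac\mu2D(z_t)-C\theta .
\]
Since $\E_tM=0$, it follows that $\E_t\langle\tilde g,\tilde z_t-y_t\rangle\ge\frac\mu2D_t-C\theta$. By Lemma~\ref{lem:geom}(c),
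\begin{equation}\label{eq:D2}
\E_tD_{t+1}^2\le D_t^2-\mu\theta D_t+C\theta^2 .
\end{equation}

From \eqref{eq:growth}, \eqref{eq:incr}, \eqref{eq:shadow} and $\|y_t\|\le\epsilon$,
\[
\E_t\|y_{t+1}\|^2\le(1-2\gamma\theta)\|y_t\|^2+2\theta\|v\|\|y_t\|+C\epsilon\theta D_t+C\theta^2 .
\]
Here $2\|v\|\|y_t\|\le\gamma\|y_t\|^2+\theta/\gamma$. Fix $\epsilon$ so that also $C\epsilon\le\mu/2$. Adding \eqref{eq:D2} and using $D_t\ge D_t^2$ gives
\begin{equation}\label{eq:R2}
\E_tR_{t+1}^2\le(1-c\theta)R_t^2+C\theta^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: higher powers.}
By \eqref{eq:incr}, $\E_t(R_{t+1}^2-R_t^2)^2\le C\theta^2R_t^2+C\theta^4$. With \eqref{eq:R2} and Young's inequality,
\begin{equation}\label{eq:R4}
\E_tR_{t+1}^4\le(1-2c\theta)R_t^4+C\theta^2R_t^2+C\theta^4\le(1-c\theta)R_t^4+C\theta^3 .
\end{equation}
Next use the identity $b^3=a^3+\frac32a(b^2-a^2)+\frac32a(b-a)^2+(b-a)^3$ with $a=D_t$ and $b=D_{t+1}$. By \eqref{eq:incr} and \eqref{eq:D2},
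\begin{equation}\label{eq:D3}
\E_tD_{t+1}^3\le D_t^3-\tfrac32\mu\theta D_t^2+C\theta^2D_t+C\theta^3\le D_t^3-\mu\theta D_t^2+C\theta^3 .
\end{equation}

\medskip\noindent\textbf{Step 3: the linearization error.}
Let $\Delta_t=Py_t-Jv-\ell_t\in T_\cM(0)$. By \eqref{eq:taylor} and $\|v\|^2\le\theta$,
\[
PF_\cM(y_t)=H\Delta_t+Pv+H\ell_t+O(R_t^2),\qquad PP_{y_t}v=Pv+O(R_t^2+\theta).
\]
Apply $P$ to \eqref{eq:shadow} and subtract the recursion \eqref{eq:ell}. This gives
\[
\Delta_{t+1}=(I-\theta H)\Delta_t-\theta\beta+\theta e,
\]
where $\E_t\|e\|^2\le C(R_t^4+D_t^2+\theta^2)$ and
\[
\beta=P(P_{y_t}-P)M+P(M-M_{t+1}(0)).
\]
By \eqref{eq:M}, $\E_t\beta=0$ and $\E_t\|\beta\|^2\le C(R_t^2+\theta^2)$. For $\bar\theta\le\gamma/K^2$ we have $\|(I-\theta H)u\|^2\le(1-\gamma\theta)\|u\|^2$ on $T_\cM(0)$. Hence
\begin{align}
\E_t\|\Delta_{t+1}\|^2&\le(1-\gamma\theta)\|\Delta_t\|^2+2\theta\|\Delta_t\|\,\E_t\|e\|+2\theta^2\E_t[\|\beta\|^2+\|e\|^2]\notag\\
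&\le(1-\gamma\theta/2)\|\Delta_t\|^2+C\theta(R_t^4+D_t^2+\theta^2),\label{eq:Delta}
\end{align}
where we used Young's inequality and $\theta R_t^2\le R_t^4+\theta^2$.

Set $\Phi_t=\|\Delta_t\|^2+\Lambda(R_t^4+D_t^3)$. For a large enough constant $\Lambda\ge1$, inequalities \eqref{eq:R4}, \eqref{eq:D3}, \eqref{eq:Delta} and $D_t^3\le D_t^2$ give
\[
\E_t\Phi_{t+1}\le(1-c\theta)\Phi_t-\theta D_t^2+C\theta^3 .
\]
The decomposition
\[
\cE_t=(z_t-\tilde z_t)+(\tilde z_t-y_t)+(I-P)y_t+\Delta_t
\]
and \eqref{eq:taylor} show that $Q_t\le C(\Phi_t+D_t^2+\theta^2)$. After decreasing $c$, which we may take below $1$, we get
\[
\E_t\Phi_{t+1}\le(1-c\theta)\Phi_t-c\theta Q_t+C\theta^3 .
\]
Put $\phi_t=\E[\Phi_t\one_{\tau>t}]$. Then $\phi_0\le C$, and \eqref{eq:lyap} follows because $\Phi_{t+1}\one_{\tau>t+1}\le\Phi_{t+1}\one_{\tau>t}$.

\medskip\noindent\textbf{Step 4: the exit probability.}
Let $S_t=(R_t-\epsilon/2)_+$ and $\varrho=R_{t+1}-R_t$. Taylor's theorem gives
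\[
S_{t+1}^4\le S_t^4+4S_t^3\varrho+6(S_t+|\varrho|)^2\varrho^2 .
\]
If $S_t>0$, then $R_t>\epsilon/2$. In that case \eqref{eq:R2} implies, for small $\bar\theta$,
\[
\E_t\varrho\le\frac{\E_tR_{t+1}^2-R_t^2}{2R_t}\le-c\theta .
\]
By \eqref{eq:incr} and Young's inequality, in all cases
\[
\E_tS_{t+1}^4\le S_t^4-c\theta S_t^3+C\theta^2S_t^2+C\theta^4\le S_t^4+C\theta^4 .
\]
Since $S_0=0$, summation yields $\E S_{T\wedge\tau}^4\le C\sum_{t<T}\theta_t^4$. On $\{\tau\le T\}$ we have $S_{T\wedge\tau}\ge\epsilon/2$, and \eqref{eq:exit} follows.
\end{proof}

\begin{lemma}\label{lem:run}
There is a constant $N_0$ with the following property. Consider a run with the stepsizes \eqref{eq:theta} for a parameter $N\ge N_0$, and suppose $\|z_0\|\le\delta$ and $\|v\|\le N^{-1/2}$. Then there is a stopping time $\tau$ such that $\|z_t\|\le r/2$ for $t<\tau$, and
\[
\PP(\tau\le2N)\le\frac C{N^2},\qquad\sum_{t=N}^{2N}\E[Q_t\one_{\tau>t}]\le\frac CN .
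\]
\end{lemma}

\begin{proof}
We have $1/N\le\theta_t\le N^{-3/4}$, and the increments of $1/\theta_t$ lie in $[0,2]$. So Lemma~\ref{lem:lyap} applies once $N_0^{-3/4}\le\bar\theta$. The first bound follows from \eqref{eq:exit}.

We claim that $\phi_N\le CN^{-2}$. By \eqref{eq:lyap} and induction, $\phi_t\le C$ for all $t$. Let $t_0=\lceil N^{7/8}\rceil$. For $t_0\le t\le N$ we have $\theta_t=N/t^2$, and hence
\[
s_t:=\sum_{i=t}^{N-1}\theta_i\ge\frac Nt-1,\qquad\theta_t\le\frac{(1+s_t)^2}N .
\]
Unroll \eqref{eq:lyap} from $t_0$ to $N$ and use $s_t-s_{t+1}=\theta_t\le1$:
\begin{align*}
\phi_N&\le C\exp(-cs_{t_0})+\frac C{N^2}\sum_{t=t_0}^{N-1}(s_t-s_{t+1})(1+s_t)^4\exp(-cs_{t+1})\\
&\le C\exp(-cs_{t_0})+\frac C{N^2}\int_0^\infty(2+s)^4\exp(-c(s-1))\,ds .
\end{align*}
Since $s_{t_0}\ge N^{1/8}/2-1$, the claim follows. Finally, summing \eqref{eq:lyap} over $N\le t\le2N$ gives
\[
\frac cN\sum_{t=N}^{2N}\E[Q_t\one_{\tau>t}]\le\phi_N+\frac{C(N+1)}{N^3}\le\frac C{N^2}.\qedhere
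\]
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:geom}
Put $y(x)=P_\cM(x)$ if $\|x\|\le r$, and $y(x)=0$ otherwise. Put $D(x)=\|x-y(x)\|$. Let $\|x\|\le r/2$ and $e\in\R^d$, and write $x'=x+e$, $y=y(x)$, $y'=y(x')$. Then:
\begin{enumerate}
\item[(a)] $\|y'-y\|\le2\|e\|$ and $\|(x'-y')-(x-y)\|\le3\|e\|$.
\item[(b)] $\|y'-y-P_ye\|\le C\|e\|(D(x)+\|e\|)$.
\item[(c)] $D(x')^2\le D(x)^2+2\langle e,x-y\rangle+5\|e\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\|x'\|\le r$. Then (a) follows from Lipschitz continuity of $P_\cM$, and (c) from $D(x')\le\|x'-y\|$. Since $P_y(x-y)=P_{y'}(x'-y')=0$,
\[
y'-y-P_ye=(I-P_y)(y'-y)-(P_y-P_{y'})(x'-y').
\]
So (b) follows from (a) and \eqref{eq:taylor}.

If $\|x'\|>r$, then $\|e\|\ge r/2\ge\|x\|$ and $\|y'-y\|=\|y\|\le2\|e\|$, which gives (a). The left side of (b) is at most $3\|e\|\le6\|e\|^2/r$. Finally $D(x')^2=\|x'\|^2\le4\|e\|^2$, while the right side of (c) equals $\|x'-y\|^2+4\|e\|^2$.
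\end{proof}

\begin{lemma}\label{lem:Y}
The matrix $Y$ in \eqref{eq:Y} satisfies
\[
\E_0\big\|Y/|\cI|-\Gamma\big\|_F\le C\big(\sqrt{(L+1)/N}+\rho^{L+1}\big).
\]
\end{lemma}

\begin{proof}
Write $Y=\sum_{a,b=1}^{2N}c_{ab}\zeta_a\zeta_b^\top$. Every row and every column of $(c_{ab})$ is the indicator of an interval of length at most $2L+1$. By Assumption~\ref{as:mix}, $\|\E_0[\zeta_a\zeta_b^\top]-\Gamma_{a-b}\|_F\le K\rho^{\max\{a,b\}}$. Together with $\|\Gamma_l\|_F\le C\rho^{|l|}$, this gives
\[
\big\|\E_0Y/|\cI|-\Gamma\big\|_F\le C/N+C\rho^{L+1}.
\]

For the fluctuation we use the martingale projections $\Pi_k=\E_k-\E_{k-1}$, as in \cite{Wu}. All $L^2$ norms below are conditional on $\cF_0$. By orthogonality,
\[
\E_0\|Y-\E_0Y\|_F^2=\sum_{k=1}^{2N}\|\Pi_kY\|_{L^2}^2 .
\]
It therefore suffices to prove $\|\Pi_kY\|_{L^2}\le C\sqrt{L+1}$. The terms with $a,b<k$ contribute nothing.

The terms with $a<k\le b$ contribute
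\[
\sum_{b\ge k}\Big(\sum_{a<k}c_{ab}\zeta_a\Big)(\Pi_k\zeta_b)^\top .
\]
The inner sum is $\cF_{k-1}$-measurable, and its $L^2$ norm is at most $C\sqrt{L+1}$ by \eqref{eq:interval}. Also
\[
\E_{k-1}\|\Pi_k\zeta_b\|^2\le\E_{k-1}\|\E_k\zeta_b\|^2\le C\rho^{2(b-k)} .
\]
So this contribution has $L^2$ norm at most $C\sqrt{L+1}$. The terms with $b<k\le a$ are treated in the same way.

For $a,b\ge k$ we claim that $\|\Pi_k(\zeta_a\zeta_b^\top)\|_{L^2}\le C\rho^{\max\{a,b\}-k}$. If $a,b>k$, this follows from item 2 of Assumption~\ref{as:mix}. If $a=k<b$, it follows from $\|\E_k[\zeta_k\zeta_b^\top]\|_F\le K\rho^{b-k}\|\zeta_k\|$, and the case $b=k<a$ is symmetric. If $a=b=k$, it is the fourth moment bound. These bounds sum to a constant over $a,b\ge k$.
\end{proof}

\begin{lemma}[Chung \cite{Chung}]\label{lem:chung}
Let $\alpha\in(0,1)$ and $\lambda,c_1,c_2>0$. Suppose $a_k\ge0$ and $a_{k+1}\le(1-c_1k^{-\alpha})a_k+c_2k^{-\alpha-\lambda}$ for all $k\ge k_1\ge1$. Then $a_k\le C'k^{-\lambda}$ for $k\ge k_1$, where $C'$ depends only on $\alpha,\lambda,c_1,c_2,k_1$ and an upper bound on $a_{k_1}$.
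\end{lemma}

\begin{proof}
Choose $k_2\ge k_1$ so that $2\lambda/k\le c_1k^{-\alpha}\le1$ for $k\ge k_2$. Choose $C'\ge2c_2/c_1$ so that the claim holds up to $k_2$. If it holds at some $k\ge k_2$, then
\[
a_{k+1}\le C'k^{-\lambda}(1-c_1k^{-\alpha}/2)\le C'k^{-\lambda}(1-\lambda/k)\le C'(k+1)^{-\lambda}.\qedhere
\]
\end{proof}

\end{document}
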